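# Tensor Rings with a Nonzero Prior Mean: Exact Bayes Risk for Gaussian Cores at Proportional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor generalized approximate message passing (TeG-AMP) is derived for a tensor ring with independent core entries, in a limit where the rank $r$, mode size $N$ and order $d$ grow proportionally. We ask what the mean of the prior does in this limit. For i.i.d. Gaussian core entries with a fixed nonzero mean, Gaussian noise, $r/N\to c\in(0,\infty)$ and $7\le d=O(N)$, we compute the asymptotic Bayes risk on the noise scales at which the cores are learned. The tensor is observed either fully or at a sufficiently large polynomial number of random entries. If $c\le1$, the parameters are learned on one noise scale. If $c>1$, they are learned on three separate scales, and the middle one has a phase transition when $c>2$ and none when $c<2$. On the first scale, with full observation and $d=o(N)$, a non-iterative estimator attains the Bayes risk. For $1\ll r\ll N$, fixed $d\ge5$ and full observation, we also obtain the risk for every i.i.d. prior with nonzero mean and finite fourth moment.

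## 1 Introduction

### 1.1 Motivations

The tensor ring (TR) model writes each entry of a tensor as the trace of a product of matrices (Zhao et al. 2016). Li, Lan, and Wang (2025) put an arbitrary known prior on each core entry and derive TeG-AMP, an approximation of the posterior mean. Their derivation lets all ranks, all mode sizes and the order tend to infinity at fixed ratios. Their synthetic experiments use centered priors, but a nonnegative prior, natural for images, has a nonzero mean.

In a ring, such a mean is a large perturbation. The mean of an $r\times r$ slice has norm of order $r$, while its fluctuation has norm of order $\sqrt r$. The mean also has rank one, so inserting it into the trace cuts the ring open. This raises a question: *what is the best achievable error in the proportional limit when the prior is not centered?*

### 1.2 Related Works

At fixed rank, Chen, Mourrat, and Xia (2022) determine the mutual information of general tensor-product models. Cheng et al. (2026) prove state evolution for multilinear AMP with a fixed core, including rings.

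For growing rank, rigorous formulas for matrix models with i.i.d. factors cover ranks $o(N^{1/20})$ (Reeves 2020) and, in scalar form, $o(\sqrt{\ln N})$ (Barbier, Ko, and Rahman 2024). Rotationally invariant matrix models can be treated at larger ranks (Husson and Ko 2022; Pourkamali, Barbier, and Macris 2023). Cavaliere et al. (2025) give replica predictions for high-rank canonical polyadic models. Maillard et al. (2022) argue that the Gaussian approximation behind bilinear AMP is inexact at proportional rank. None of these works covers a non-centered ring with $r\asymp N$.

We borrow several ideas. Our expansion of the ring refines the decomposition of Hoeffding (1948). One stage reduces to heteroskedastic rank-one problems of the kind solved by Behne and Reeves (2022), with a threshold of the type found by Baik, Ben Arous, and Péché (2005). There we integrate the error of AMP to bound information, following Deshpande and Montanari (2014). Staircase learning curves also occur in kernel regression (Ghorbani et al. 2021).

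### 1.3 Main Contributions

1) For non-centered Gaussian cores with $r/N\to c$, we give explicit Bayes risk curves on one noise scale if $c\le1$ and on three if $c>1$ (Theorem 1). The three scales require $d\ge5,6,7$ respectively, and $d$ may be proportional to $N$.

2) In this model we find a phase transition that is present for $c>2$ and absent for $c<2$, and we locate it exactly.

3) For full observation and $5\le d=o(N)$, we attain the first curve in $O(dN^d)$ operations (Theorem 2).

4) For full observation, fixed $d\ge5$ and $1\ll r\ll N$, we solve the problem for general non-centered priors with finite fourth moment (Theorem 3).

## 2 Background and Problem Formulation

### 2.1 Tensor Ring Model

The tensor $\mathcal U$ has order $d$, all mode sizes $N$ and all TR-ranks $r$:
$$u_{\mathbf x}=\mathrm{Tr}\{Z_1(x_1)\cdots Z_d(x_d)\},\qquad Z_i(x)\in\mathbb R^{r\times r}.$$
Core indices are read modulo $d$. Except in Theorem 3, the $p=dNr^2$ core entries are i.i.d. $\mathcal N(\mu,1)$, where $\mu\ne0$ is fixed.

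### 2.2 Problem Formulation

Each index belongs to $\Omega$ independently with probability $\rho$. For $\mathbf x\in\Omega$ we observe $v_{\mathbf x}=u_{\mathbf x}+\sigma w_{\mathbf x}$, with independent standard Gaussian noise. Let $\hat{\mathcal U}$ be the posterior mean. The normalized Bayes risk is
$$\mathcal R=\frac1{\sigma^2p}\,\mathbb E\sum_{\mathbf x\in\Omega}(u_{\mathbf x}-\hat u_{\mathbf x})^2 .$$
Since $\partial\hat u_{\mathbf x}/\partial v_{\mathbf x}$ is the posterior variance divided by $\sigma^2$, the number $p\mathcal R$ is also the effective number of fitted parameters.

Put $s=\rho/\sigma^2$ and define three signal-to-noise ratios (SNRs):
$$\gamma_j=s\,N^{d-1}\mu^{2(d-j-2)}r^{2d-j-5},\qquad j=1,2,3 .$$
They live on different scales, because $\gamma_{j+1}=\gamma_j/(\mu^2r)$. Unmarked norms are Euclidean or Frobenius. The *energy* of a random array is its expected squared norm.

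## 3 Bayes Risk of the Non-Centered Ring

### 3.1 Opening the Ring

Conjugate all slices by an orthogonal matrix taking $r^{-1/2}\mathbf 1$ to $e_1$. Along each mode, apply a reflection taking $N^{-1/2}\mathbf 1$ to the coordinate vector indexed by $0$. These operations preserve white Gaussian arrays. For $x=0,\dots,N-1$, the slices become
$$Z_i(x)=\theta\,1_{\{x=0\}}\,e_1e_1^T+G_i(x),\qquad G_i(x)=\begin{pmatrix}\alpha_i(x)&a_i(x)^T\\ b_i(x)&X_i(x)\end{pmatrix}.$$
Here $\theta=\mu r\sqrt N$, the entries of $G_i$ are i.i.d. $\mathcal N(0,1)$, and $X_i(x)$ is $n\times n$ with $n=r-1$. We call the collection $\mathcal B$ of all $\alpha,a,b$ the *border*.

An *arc* $J$ is a run of $\ell$ consecutive cores with a specified starting point, $1\le\ell\le d$. Its *tile* is $T_J=\alpha_i(x_i)$ if $J=(i)$, and
$$T_J=a_i(x_i)^TX_{i+1}(x_{i+1})\cdots X_{i'-1}(x_{i'-1})\,b_{i'}(x_{i'})$$
if $J=(i,\dots,i')$ has length at least two. Cutting the trace at every bond whose index is $1$ gives
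$$\mathcal U=\sum_{\mathcal C}\theta^{d-|\mathcal C|}\bigotimes_{J\in\mathcal C}T_J+\mathrm{Tr}\{X_1\cdots X_d\}.\tag{1}$$
The sum runs over families $\mathcal C$ of disjoint arcs, and $|\mathcal C|$ is their total length. Each product is placed at $x_i=0$ in the uncovered modes. We call the last term the *loop*.

The terms of (1) are orthogonal in $L^2$. With $\epsilon=1/(\mu^2r)$,
$$\kappa_J:=\theta^{-2\ell}\,\mathbb E\|T_J\|^2=\theta^{-2\ell}N^\ell n^{\ell-1}\le\frac{\epsilon^\ell}r,\qquad s\theta^{2d}\,\frac{d\,\epsilon^{j+2}}r=\gamma_jp .\tag{2}$$
A family has energy $\theta^{2d}\prod_J\kappa_J$, and the loop has energy at most $\theta^{2d}\epsilon^d$. Thus $\gamma_j$ is, to leading order, the SNR per parameter of the tiles of length $j+2$.

### 3.2 Three Blocks of a Core

Let $A_i$ and $B_i$ be the $N\times n$ matrices with rows $a_i(x)^T$ and $b_i(x)^T$. Let $P_i$ and $Q_i$ project onto their row spaces. Split each slice of $X_i$ into
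$$X_i^{(1)}=P_{i-1}X_iQ_{i+1},\qquad X_i^{(2)}=P_{i-1}X_iQ_{i+1}^\perp+P_{i-1}^\perp X_iQ_{i+1},\qquad X_i^{(3)}=P_{i-1}^\perp X_iQ_{i+1}^\perp .$$
Given the border, tiles of length three depend only on $X^{(1)}$. Tiles of length four also involve $X^{(2)}$, and $X^{(3)}$ first appears at length five.

### 3.3 Risk Curves

Let $\nu_c$ be the Marchenko–Pastur law that is the limiting spectral distribution of $A_iA_i^T/r$. Its first two moments are $1$ and $1+1/c$, and it has mass $(1-c)_+$ at zero. For independent $\mathsf a,\mathsf b\sim\nu_c$, set
$$f_1(\gamma)=\mathbb E\frac{\gamma\mathsf a\mathsf b}{1+c^2\gamma\mathsf a\mathsf b},\qquad \phi(g)=\mathbb E\frac{\mathsf a^2g}{1+\mathsf ag}.$$

For $c>1$, the squared cosines of the principal angles between the ranges of $P_i^\perp$ and $Q_{i+1}^\perp$ have the limiting law (Wachter 1980)
$$\omega_c(d\tau)=\frac{(c-2)_+}{c-1}\,\delta_1(d\tau)+\frac c{c-1}\,\frac{\sqrt{\tau_+-\tau}}{2\pi(1-\tau)\sqrt\tau}\,1_{(0,\tau_+)}\,d\tau,\qquad\tau_+=\frac{4(c-1)}{c^2}.$$
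Let $q=q(\gamma,\tau)$ be the largest solution in $[0,1]$ of
$$q=\phi\big(c\gamma(1-\tau+\tau q)\big),\tag{3}$$
and set
$$f_2(\gamma)=\frac1{c^2}+\frac{(c-1)\gamma}c\int(1-q)(2-\tau+\tau q)\,\omega_c(d\tau),\qquad f_3(\gamma)=1-\frac{(1-1/c)^2}{1+\gamma}.$$

**Theorem 1.** *Let the core entries be i.i.d. $\mathcal N(\mu,1)$ with fixed $\mu\ne0$, and let $N\to\infty$ with $r/N\to c\in(0,\infty)$. Fix $j\in\{1,2,3\}$, and assume $c>1$ if $j\ge2$. Suppose that $j+4\le d=O(N)$, that $\gamma_j\to\gamma\in(0,\infty)$, and that either $\rho=1$ or $\rho N^d\gg N^{2j-2}p$.*

*(a) $\mathcal R\to f_j(\gamma)$.*

*(b) If $\rho N^d\gg N^{2j+2}p$, the error over all entries satisfies $s\,\mathbb E\|\mathcal U-\hat{\mathcal U}\|^2/p\to f_j(\gamma)$.*

*(c) The functions $f_1$ and $f_3$ are real analytic on $(0,\infty)$, and so is $f_2$ if $1<c<2$. If $c>2$, then $f_2$ is analytic except at $\gamma_*=1/(c+1)$, where its second derivative jumps.*

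The theorem is derived in Appendices A–D.

**Remark 1 (Staircase).** If $c\le1$, then $f_1$ runs from $0$ to $1$. If $c>1$, the endpoints of the three curves join up as
$$0\ \longrightarrow\ \frac1{c^2}\ \longrightarrow\ \frac{2c-1}{c^2}\ \longrightarrow\ 1 .$$
The three increments are the relative dimensions of the blocks in Section 3.2.

**Remark 2 (The threshold $r=2N$).** At each bond, the border supplies $N$ reference directions from the left and $N$ from the right. If $c>2$, a positive fraction of directions is orthogonal to both sets. On the second scale, these directions enter only through a product of two unknown vectors. They cause the phase transition.

### 3.4 Algorithm & Complexity

Suppose $\rho=1$. Put $N'=N-1$ and $\beta=\gamma_1r^2/N^2$. The *support* of an index $\mathbf x$ is $\{i:x_i\ne0\}$.

**Algorithm 1.**

1. Apply the reflections of Section 3.1 to the data, and divide by $\sigma$.
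2. Keep the entries whose support has size at most two.
3. For each arc of length three, let $y\in\mathbb R^{N'\times N'\times N'}$ be the block with that support. Form $\hat\Sigma=(y_{(1)}y_{(1)}^T/N'^2-I)/\beta$ from its first unfolding, and $\hat\Sigma'$ likewise from its third. Clip their eigenvalues to $[0,\,2(1+\sqrt{N/r})^2]$.
4. Replace $y$ by $\hat K(I+\hat K)^{-1}y$, where $\hat K=\beta\,\hat\Sigma\otimes I\otimes\hat\Sigma'$.
5. Set all other entries to zero and undo step 1.

**Theorem 2.** *In the setting of Theorem 1 with $j=1$, $\rho=1$ and $5\le d=o(N)$, the output $\tilde{\mathcal U}$ satisfies $\mathbb E\|\mathcal U-\tilde{\mathcal U}\|^2/(\sigma^2p)\to f_1(\gamma)$.*

The derivation is in Appendix E. The reflections take $O(dN^d)$ arithmetic operations, and the filters take $O(dN^4)$.

## 4 Discussions & Extension

### 4.1 Entrywise Variances in TeG-AMP

The variance $\nu^p$ defined by Li, Lan, and Wang adds the variances of the $r^d$ monomials in the trace. With the prior moments inserted, it equals $r^d[(1+\mu^2)^d-\mu^{2d}]$. This is exact when $\mu=0$.

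For $\mu\ne0$, monomials sharing a core entry are correlated. For fixed $d\ge3$, (1) and (2) give
$$\mathrm{Var}\,u_{\mathbf x}\sim d\,\mu^{2d-2}r^{2d-2},$$
which is larger by a factor of order $r^{d-2}$. The tiles that determine Theorem 1 come from these omitted correlations.

### 4.2 Extension to General Priors

At sublinear rank, the problem reduces to a scalar channel. Let $\mathrm{mmse}_\zeta(\gamma)$ be the Bayes mean squared error for $\zeta$ given $\sqrt\gamma\zeta+w$, with $w\sim\mathcal N(0,1)$.

**Theorem 3.** *Fix $d\ge5$ and $\mu\ne0$. Let the core entries be i.i.d. copies of $\mu+\zeta$, where $\zeta$ has a fixed law with mean $0$, variance $1$ and finite fourth moment. If $\rho=1$, $r\to\infty$, $r/N\to0$ and $\gamma_1\to\gamma\in(0,\infty)$, then $\mathcal R\to\gamma\,\mathrm{mmse}_\zeta(\gamma)$.*

The derivation is in Appendix F.

## 5 Conclusions

A nonzero prior mean reduces inference in a long Gaussian ring of proportional rank to inference in chains of three, four and five cores. These chains give explicit risk curves, whose structure changes at $r/N=1$ and at $r/N=2$.

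### Limitations and Future Works

The results are asymptotic, and we report no experiments. They do not cover $\mu=0$, orders below the stated bounds, or non-Gaussian priors at proportional rank. We give an efficient estimator only on the first scale, and we do not analyze the iterates of TeG-AMP. Attaining $f_2$ and $f_3$ efficiently is a natural next problem.

## References

- Baik, J.; Ben Arous, G.; and Péché, S. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Barbier, J.; Ko, J.; and Rahman, A. A. 2024. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
- Behne, J. K.; and Reeves, G. 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*.
- Berthier, R.; Montanari, A.; and Nguyen, P.-M. 2020. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.
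- Cavaliere, A. G.; Nagasawa, R.; Yokoi, S.; Obuchi, T.; and Yoshino, H. 2025. Graphical model for factorization and completion of relatively high rank tensors by sparse sampling. arXiv:2510.17886.
- Chen, H.-B.; Mourrat, J.-C.; and Xia, J. 2022. Statistical inference of finite-rank tensors. arXiv:2104.05360.
- Cheng, B.; Chen, Z.; Zuo, W.; Cheng, L.; Lam, E. Y.; and Wu, Y.-C. 2026. Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051.
- Deshpande, Y.; and Montanari, A. 2014. Information-theoretically optimal sparse PCA. *ISIT*.
- Ghorbani, B.; Mei, S.; Misiakiewicz, T.; and Montanari, A. 2021. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
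- Husson, J.; and Ko, J. 2022. Spherical integrals of sublinear rank. arXiv:2208.03642.
- Li, Y.; Lan, G.; and Wang, X. 2025. Tensor generalized approximate message passing. arXiv:2504.00008.
- Maillard, A.; Krzakala, F.; Mézard, M.; and Zdeborová, L. 2022. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*
- Payaró, M.; and Palomar, D. P. 2009. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55.
- Pourkamali, F.; Barbier, J.; and Macris, N. 2023. Matrix inference in growing rank regimes. arXiv:2306.01412.
- Rangan, S.; and Fletcher, A. K. 2012. Iterative estimation of constrained rank-one matrices in noise. *ISIT*.
- Reeves, G. 2020. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1.
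- Wachter, K. W. 1980. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.
- Zhao, Q.; Zhou, G.; Xie, S.; Zhang, L.; and Cichocki, A. 2016. Tensor ring decomposition. arXiv:1606.05535.

## Appendix A: Gaussian Channel Background

For a signal $S$ and side information $\mathcal H$, write
$$\mathsf I_S(t\mid\mathcal H)=\mathsf I(S;\sqrt tS+W\mid\mathcal H),$$
where $W$ is independent white Gaussian noise.

We use the following facts (Guo, Shamai, and Verdú 2005; Payaró and Palomar 2009). Suppose signals $S_a$ with finite fourth moments are observed at SNRs $t_a$ in independent noise. Then the mutual information is jointly concave in the $t_a$. Its first and second derivatives are
$$\tfrac12\,\mathrm{mmse}(S_a\mid\text{data})\qquad\text{and}\qquad-\tfrac12\,\mathbb E\|\mathrm{Cov}(S_a,S_b\mid\text{data})\|^2 .$$
In particular, $\mathsf I_S(t\mid\mathcal H)\le\frac t2\mathrm{mmse}(S\mid\mathcal H)$. With $Y'=S'+W'$, the tangent plane at the point where only $S'$ is observed gives
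$$\mathsf I_S(1)\le\mathsf I_{S'}(1)+\tfrac12\mathrm{mmse}(S\mid Y')-\tfrac12\mathrm{mmse}(S'\mid Y').\tag{4}$$

A sequence of channels has *profile* $\Psi$ if $\Psi$ is differentiable and
$$[\mathsf I(t)-\mathsf I(1)]/p\to\Psi(t)-\Psi(1)\quad\text{for all }t>0 .$$
By concavity, its mmse at $t=1$, divided by $p$, then tends to $2\Psi'(1)$. A Gaussian coordinate of variance $\varsigma$ contributes $\frac12\log\frac{1+t\varsigma}{1+\varsigma}$ to this increment. That contribution is bounded by $\frac12|\log t|$ and tends to $\frac12\log t$ as $\varsigma\to\infty$.

**Lemma 1.** *Changing a signal by a term of energy $o(p)$ preserves its profile.*

*Proof.* Observe $S$ at SNR $(1+\delta)t$ and $S'-S$ at SNR $(1+1/\delta)t$. Adding the rescaled observations gives $S'$ at SNR $t$. Hence
$$\mathsf I_{S'}(t)\le\mathsf I_S((1+\delta)t)+\tfrac12(1+1/\delta)\,t\,\mathbb E\|S'-S\|^2,$$
also conditionally on $\mathcal H$. Exchange $S$ and $S'$ for the reverse bound, and let $\delta\to0$ after $N\to\infty$. ∎

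**Lemma 2.** *If $\mathcal L$ is an $\mathcal H$-measurable subspace of dimension at most $k$, then*
$$\mathsf I_S(h\mid\mathcal H)\le\tfrac k2\log(1+h\,\mathbb E\|S\|^2)+\tfrac h2\,\mathbb E\,\mathrm{dist}(S,\mathcal L)^2 .$$

*Proof.* Apply the Gaussian capacity bound on $\mathcal L$ and the energy bound on $\mathcal L^\perp$. Then use Jensen's inequality. ∎

We also use the standard singular value bounds for Gaussian matrices. They fail with probability exponentially small in $N$. The quantities to which we apply them have polynomially bounded moments, so these events are negligible.

## Appendix B: Reduction to Local Channels

Assume the hypotheses of Theorem 1. Then $p\asymp dN^3$ and $\gamma_1\asymp N^{j-1}$, and (2) gives
$$\sum_J\kappa_J=O(1/N),\qquad s\,\mathbb E\|\mathcal U-\mathbb E\,\mathcal U\|^2=O(N^{j+1}p)=O(N^8).\tag{5}$$
Let $Y_t$ denote the data, including $\Omega$, when the noise variance is $\sigma^2/t$. We make four reductions, each of which preserves the profile.

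### B.1 Revealing the Border

Let $\tilde{\mathcal B}$ be an observation of $\mathcal B$ at SNR $N^{10}$. The border has $O(dN^2)$ entries and is independent of $X$. Therefore
$$\mathsf I(\mathcal B;Y_t)\le\mathsf I(\mathcal B;\tilde{\mathcal B})+\mathsf I(\mathcal B;Y_t\mid\tilde{\mathcal B},X)\le O(dN^2\log N)+\tfrac{ts}2\,\mathrm{mmse}(\mathcal U\mid\tilde{\mathcal B},X).$$
Each entry of $\mathcal U$ is a multilinear polynomial of degree at most $d$ in independent Gaussians. So the last mmse is at most $dN^{-10}\,\mathbb E\|\mathcal U-\mathbb E\,\mathcal U\|^2$. By (5), $\mathsf I(\mathcal B;Y_t)=o(p)$, and we may condition on $\mathcal B$.

### B.2 Removing the Sampling

In the original coordinates, put $\tilde u_{\mathbf x}=u_{\mathbf x}-\mathbb E[u_{\mathbf x}\mid\mathcal B]$. Its law does not depend on $\mathbf x$. It comes from the loop and the families containing a tile of length at least three.

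Gaussian hypercontractivity bounds $\|f\|_{L^4}^2$ by $\sum_k3^k\|f_k\|_{L^2}^2$, where $f_k$ is the chaos component of degree $k$. Using (2) with $3\epsilon$ in place of $\epsilon$ gives
$$sN^d\|\tilde u_{\mathbf x}\|_{L^4}^2=O(N^{j-1}p),\qquad sN^d\|u_{\mathbf x}-\mathbb Eu_{\mathbf x}\|_{L^4}^2=O(N^{j+1}p).\tag{6}$$

Replace the random SNRs $t\sigma^{-2}1_{\{\mathbf x\in\Omega\}}$ by their mean $ts$, one at a time. Given $\mathcal B$, each second derivative of the information is at most $\frac12\mathbb E\tilde u_{\mathbf x}^4$ in absolute value. By Taylor's theorem, the total change is
$$O\big(N^d\rho\,\sigma^{-4}\,\mathbb E\tilde u_{\mathbf x}^4\big)=O\big(N^{2j-2}p^2/(\rho N^d)\big)=o(p).$$
No replacement is needed if $\rho=1$. From now on the signal is $\sqrt s\,\mathcal U$, fully observed, in the coordinates of Section 3.1.

### B.3 Adding Pilot Observations

As side information, we add *pilots*: an observation of each $X_i^{(1)}$ at SNR $h_1$ and of each $X_i^{(2)}$ at SNR $h_2$. For $j=1,2,3$ respectively, take
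$$(h_1,h_2)=(0,0),\quad(N^{1/2},0),\quad(N^{3/2},N^{3/4}).$$
We show that $\mathsf I(X;\text{pilots}\mid Y_t,\mathcal B)=o(p)$ for every $t>0$. By the chain rule, the pilots then shift the information by a quantity independent of $t$, up to $o(p)$.

Only $j\ge2$ needs proof. Then $c>1$, and the $N$ singular values of each $A_i$ and $B_i$ are of order $\sqrt N$.

*Interference.* Fix an arc $J$ of length $\ell\le d-2$, and let $G_J$ be the product of its matrices $G_i(x_i)$. An entry with support $J$ equals $\theta^{d-\ell}\mathrm{Tr}(G_JM)$, where
$$M=\prod_{i\notin J}\big(e_1e_1^T+G_i(0)/\theta\big)$$
in cyclic order. Track the top-left entry $y$ and the trace $z$ of $\mathbb EM^TM$ as factors are appended. They start at $(1,r)$ and evolve by
$$(y,z)\mapsto(y+z/\theta^2,\ y+rz/\theta^2).$$
We have $\theta^2\asymp N^3$, and there are between $2$ and $O(N)$ factors. Hence $\mathbb E\|M-e_1e_1^T\|^2=z-1=O(N^{-2})$.

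The entries of $G_J$ are uncorrelated with variance $r^{\ell-1}$, and are independent of $M$. It follows that
$$\mathbb E\big(\mathrm{Tr}(G_JM)-(G_J)_{11}\big)^2=O(N^{\ell-3}),\qquad\mathbb E\big((G_J)_{11}-T_J\big)^2=O(N^{\ell-2}).\tag{7}$$

*First pilot.* For $\ell=3$, the difference $(G_J)_{11}-T_J$ is a function of the border. By (7), the data and the border estimate all but $O(N^2)$ entries of $T_J=A_{i-1}X_iB_{i+1}^T$, each with mean squared error $O(N^2/\gamma_1)$.

Take the span of this estimate and the missing coordinates, and apply the pseudoinverses of $A_{i-1}$ and $B_{i+1}$. This puts $X_i^{(1)}$ within mean squared distance $O(N^3/\gamma_1)$ of a known subspace of dimension $O(N^2)$. By Lemma 2, its pilot carries information $O(N^2\log N+N^3h_1/\gamma_1)=o(N^3)$.

*Second pilot.* Let $j=3$. The tile on $(i-1,\dots,i+2)$ is an $N^2\times N^2$ matrix $LR^T$. The rows of $L$ are $a_{i-1}(x)^TX_i(x')$, and those of $R$ are $(X_{i+1}(x')b_{i+2}(x))^T$.

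Delete the $O(N)$ rows involving an index $0$, obtaining $L_0$ and $R_0$. Their singular values are of order $N^{3/2}$. By (7), the rescaled data contain
$$L_0R_0^T+F+W',\qquad\mathbb E\|F\|^2=O(N^6),$$
where $W'$ is white noise of variance $O(N^3)$. A best rank-$n$ approximation $\hat S$ of this matrix satisfies
$$\|\hat S-L_0R_0^T\|\le2\|F\|+2\sqrt{2n}\,\|W'\|_{\rm op},$$
so its mean squared error is $O(N^6)$.

Multiply by $R_0(R_0^TR_0)^{-1}$. This puts $L_0$ within mean squared distance $O(N^3)$ of the matrices whose columns lie in the column space of $\hat S$. These form a subspace of dimension at most $n^2$. Add the coordinates of the deleted rows and apply the pseudoinverse of $A_{i-1}$. Then $P_{i-1}X_i$ is within mean squared distance $O(N^2)$ of a known subspace of dimension $O(N^2)$.

The same holds for $X_iQ_{i+1}$ by symmetry, and hence for $X_i^{(2)}$. Lemma 2 gives the bound $O(N^2\log N+h_2N^2)=o(N^3)$. Summing over the cores proves the claim.

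### B.4 Separating the Tiles

Let $\mathcal H$ consist of the border and the pilots. In this subsection and in Appendix D, hats denote conditional means given $\mathcal H$. Put
$$\Delta_J=T_J-\hat T_J,\qquad\delta_J=\theta^{-2\ell}\,\mathbb E\|\Delta_J\|^2 .$$
We always have $\delta_J\le\kappa_J$. Moreover, $\delta_J=0$ for $\ell\le2$, $\delta_J=\kappa_J/(1+h_1)$ for $\ell=3$, and $\delta_J\le2\kappa_J/(1+h_2)$ for $\ell=4$. For each $j$, this gives
$$s\theta^{2d}\sum_J\delta_J=O(\sqrt N\,p).\tag{8}$$

Subtract the conditional mean from every term of (1). The resulting terms are still orthogonal. Indeed, changing the sign of $\alpha_i$, of $A_i$, of $B_i$, or of $X_i$ together with its pilot noise preserves the law and $\mathcal H$. Different terms have different parities under these changes.

The $X_i$ are independent given $\mathcal H$. Also, $\hat X_i$ depends only on its own pilots and on $A_{i-1},B_{i+1}$. So the pairs $(T_J,\hat T_J)$ are independent for disjoint arcs, and the residual of a family $\mathcal C$ has energy
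$$\theta^{2d}\Big(\prod_{J\in\mathcal C}\kappa_J-\prod_{J\in\mathcal C}(\kappa_J-\delta_J)\Big)\le\theta^{2d}\sum_{J\in\mathcal C}\delta_J\prod_{J'\in\mathcal C\setminus\{J\}}\kappa_{J'}.$$

After multiplication by $s$, the following parts therefore have energy $o(p)$:

- Families with at least two tiles contribute $O(p/\sqrt N)$, by (5) and (8).
- Single tiles of length greater than $j+2$ contribute $O(p/N)$, by (2).
- The loop contributes $O(Nr^3\epsilon^{d-j-2})=o(p)$, since $d\ge j+4$.
- In each remaining tile, the entries with a zero coordinate inside $J$ carry a fraction at most $5/N$ of the energy, by exchangeability of slices. By (8), they contribute $O(p/\sqrt N)$.

Discard these parts using Lemma 1. Different arcs now occupy disjoint entries of the tensor, so they are observed in independent noise. Within these separate channels, Lemma 1 lets us restore the entries in the last item.

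**Result.** *It suffices to compute, given $\mathcal H$, the profile of the separately observed signals*
$$\sqrt s\,\theta^{d-\ell}\Delta_J=\sqrt{\frac{\gamma_{\ell-2}}{N^{\ell-1}r^{\ell-3}}}\;\Delta_J,\qquad3\le\ell\le j+2.\tag{9}$$

## Appendix C: A Matrix Problem of Sublinear Rank

For $\kappa,h\ge0$, let $\bar q(\kappa,h)$ be the largest solution of $q=\phi(h+\kappa q)$. Define
$$\Phi(\kappa,h)=\min_{0\le q\le1}\Big\{\mathbb E\log\big(1+\mathsf a(h+\kappa q)\big)+\frac\kappa2(1-q)^2\Big\}.$$
The derivative in $q$ is $\kappa(q-\phi(h+\kappa q))$. Since $\phi$ is increasing and strictly concave, $\bar q$ is a minimizer, and the only one if $\kappa>0$. Thus
$$\partial_h\Phi=1-\bar q,\qquad\partial_\kappa\Phi=\tfrac12(1-\bar q^2).\tag{10}$$

**Lemma 3.** *Let $D,D'$ be $m\times m$ diagonal matrices with entries in a fixed compact subset of $(0,\infty)$ and empirical laws tending to $\nu_c$. Let $k=o(m)$. For $l\le k$, let $\xi_l\sim\mathcal N(0,D)$ and $\eta_l\sim\mathcal N(0,D')$ be independent, and let $\kappa_l,h_l\ge0$ be uniformly bounded. Observe*
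$$Y=\sum_l\sqrt{\kappa_l/m}\;\xi_l\eta_l^T+W,$$
*and observe each $\xi_l$ and $\eta_l$ directly at SNR $h_l$. The total information is $m\sum_l\Phi(\kappa_l,h_l)+o(mk)$.*

*Proof. Upper bound.* Write $\bar q_l=\bar q(\kappa_l,h_l)$. Apply (4), with $Y'$ consisting of direct observations of $\xi_l,\eta_l$ at SNR $g_l=h_l+\kappa_l\bar q_l$. All the vectors are independent given $Y'$. Up to $o(mk)$, the bound is
$$m\sum_l\Big[\mathbb E\log(1+\mathsf ag_l)+\frac{\kappa_l}2(1-\bar q_l^2)+(h_l-g_l)(1-\bar q_l)\Big]=m\sum_l\Phi(\kappa_l,h_l).$$

*Lower bound.* First take $k=1$ and $h>0$, with direct observations $y_\xi$ and $y_\eta$. Put $q_0=0$, $g_t=h+\kappa q_t$ and $q_{t+1}=\phi(g_t)$. Start from zero iterates and run
$$\xi^{t+1}=D(I+g_tD)^{-1}\Big[\sqrt h\,y_\xi+\sqrt{\kappa/m}\;Y\eta^t-\kappa(1-q_t)\xi^{t-1}\Big],$$
with the symmetric update for $\eta^{t+1}$. This is Bayes AMP for a rank-one matrix.

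Its state evolution (Rangan and Fletcher 2012; Berthier, Montanari, and Nguyen 2020 for coordinate-dependent denoisers) states that, for fixed $t$, both $\|\xi-\xi^t\|^2/m$ and $\|\eta-\eta^t\|^2/m$ tend to $1-q_t$ in probability. Bounded moments give convergence in mean. Since $h>0$, the fixed point is unique and $q_t\uparrow\bar q(\kappa,h)$.

For general $k$, run this iteration for component $l$. The other components add to $Y/\sqrt m$ a matrix $H_l$ that is independent of the $l$-th rank-one problem. Its operator norm has bounded moments, and for any fixed vector $z$,
$$\mathbb E\|H_lz\|^2+\mathbb E\|H_l^Tz\|^2\le C(k/m)\|z\|^2 .$$
Apply this bound to the unperturbed iterates. By induction on $t$, the matrix $H_l$ changes each iterate by $o(\sqrt m)$ in $L^2$. These statements are uniform in $l$, by compactness and continuity in $(\kappa,h)$.

Now increase every $h_l$ by $z>0$, and call the resulting information $\mathsf J(z)$. The AMP estimates bound the mmse, so
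$$\mathsf J'(z)\le m\sum_l\big(1-\bar q(\kappa_l,h_l+z)\big)+o(mk).$$
Also $\mathsf J'(z)=O(mk)$ uniformly in $z$, and dropping $Y$ gives $\mathsf J(Z)\ge m\sum_l\Phi(0,h_l+Z)-o(mk)$. Integrating over $[0,Z]$ and using (10),
$$\mathsf J(0)\ge m\sum_l\big[\Phi(\kappa_l,h_l)-\Phi(\kappa_l,h_l+Z)+\Phi(0,h_l+Z)\big]-o(mk).$$
Finally, (10) gives $\Phi(\kappa,h+Z)-\Phi(0,h+Z)\le\frac\kappa2(1-\phi(Z)^2)$, which tends to zero as $Z\to\infty$. ∎

## Appendix D: Derivation of Theorem 1

We compute $2\Psi'(1)$ for the channels (9). By cyclic symmetry, it suffices to consider one arc of each length and divide by $Nr^2$.

### D.1 First Scale

Given $\mathcal B$, the signal $\sqrt{\gamma_1}N^{-1}A_{i-1}X_iB_{i+1}^T$ is Gaussian in dimension $N^3$. Its covariance is
$$\frac{\gamma_1r^2}{N^2}\;\frac{A_{i-1}A_{i-1}^T}r\otimes I_N\otimes\frac{B_{i+1}B_{i+1}^T}r .$$
Hence $\Psi(t)=\frac1{2c^2}\mathbb E\log(1+tc^2\gamma\mathsf a\mathsf b)$, and $2\Psi'(1)=f_1(\gamma)$.

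### D.2 Second Scale

A tile of length three now has $N^3$ Gaussian coordinates, each with variance of order $\gamma_1/h_1\to\infty$. It contributes $1/c^2$.

Write a tile of length four as $LR^T$, as in B.3. Put $m=N^2$, $k=n-N$ and $\lambda=\gamma_2r/N\to c\gamma$. Given the border, an orthogonal change of rows makes the columns of $L/\sqrt r$ independent $\mathcal N(0,D)$. Here $D$ lists the eigenvalues of $A_{i-1}A_{i-1}^T/r$, each $N$ times. The matrix $R/\sqrt r$ has the same form, with $D'$ obtained from $B_{i+2}$.

Abbreviate $P=P_i$ and $Q=Q_{i+1}$. The parts $LQ$ and $RP$ depend only on $X^{(1)}$. Replacing them by their conditional means costs total energy $O(p/h_1)$. The remaining unknowns are $LQ^\perp$ and $RP^\perp$. These occur in no other channel of (9), so the channels become independent.

Choose orthonormal bases $\mathbf f_l$ and $\mathbf g_l$ of the ranges of $Q^\perp$ and $P^\perp$ with $\langle\mathbf f_l,\mathbf g_{l'}\rangle=\sqrt{\tau_l}\,1_{\{l=l'\}}$. The vectors $P\mathbf f_l$ are orthogonal with squared norms $1-\tau_l$, and so are the vectors $Q\mathbf g_l$. Set $\xi_l=L\mathbf f_l/\sqrt r$ and $\eta_l=R\mathbf g_l/\sqrt r$. The signal becomes
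$$\sqrt{\frac\lambda m}\sum_{l\le k}\Big[\sqrt{\tau_l}\,\xi_l\eta_l^T+\sqrt{1-\tau_l}\,\xi_l(\eta_l^0)^T+\sqrt{1-\tau_l}\,\xi_l^0\eta_l^T\Big],$$
where, for $\tau_l<1$, the vectors
$$\xi_l^0=\frac{\hat LQ\mathbf g_l}{\sqrt{r(1-\tau_l)}},\qquad\eta_l^0=\frac{\hat RP\mathbf f_l}{\sqrt{r(1-\tau_l)}}$$
are known from $\mathcal H$.

Project each $\xi_l$ off the span of the $\xi^0$'s, and each $\eta_l$ off the span of the $\eta^0$'s. This costs relative energy $O(k/m)$ and puts the three sums in orthogonal known subspaces. By Lemma 1, we may treat the sums as separate channels and then undo the projections.

The Gram matrices of the $\xi_l^0/\sqrt m$ and of the $\eta_l^0/\sqrt m$ tend to $I$ in operator norm. So, up to negligible energy, the last two sums are direct observations of $\xi_l$ and $\eta_l$ at SNR $\lambda(1-\tau_l)$.

Lemma 3 applies, and $mk/(Nr^2)\to(c-1)/c^2$. The tiles of length four therefore have profile
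$$\frac{c-1}{c^2}\int\Phi\big(tc\gamma\tau,\ tc\gamma(1-\tau)\big)\,\omega_c(d\tau).$$
By (10), twice its derivative at $t=1$ is $f_2(\gamma)-1/c^2$, as required.

### D.3 Third Scale

Tiles of length three again contribute $1/c^2$.

For length four, put $\tilde L=(L-\hat L)Q^\perp$ and $\tilde R=(R-\hat R)P^\perp$. Replace $\Delta_J$ by
$$\tilde L\hat R^T+\hat L\tilde R^T .$$
The cost in total energy is $O(\gamma_2(h_1^{-1}+h_2^{-2})p)=o(p)$. The new signal is a linear image of $2mk$ standard Gaussians.

Restrict to the subspace $\hat L^T\tilde L=0$, which has codimension $O(N^2)$. There the two summands are orthogonal. The singular values of $\hat L$ and $\hat R$ are of order $N^{3/2}$. Hence all but $O(N^2)$ of the $2mk$ squared singular values of this linear map are at least of order $\gamma_2/h_2\to\infty$. The contribution is $2(c-1)/c^2$.

A tile of length five has the form $LX_iR^T$, where $L$ and $R$ are now built from the two cores on either side of $i$. Replace its residual by $\hat LX_i^{(3)}\hat R^T$, at total cost $O(p/h_2)$. Both $\hat L^T\hat L$ and $\hat R^T\hat R$ equal $rN^2(I+o(1))$ in operator norm. By (9), each of the $Nk^2$ coordinates of $X_i^{(3)}$ is observed at SNR $\gamma+o(1)$. The contribution is $(1-1/c)^2\gamma/(1+\gamma)$.

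The three groups of channels involve independent variables given $\mathcal H$. Their contributions add up to $f_3(\gamma)$. This proves (a).

### D.4 Unobserved Entries and Regularity

By Appendix A, observing one entry lowers its own mmse by at most $\sigma^{-2}\,\mathbb E(u_{\mathbf x}-\mathbb Eu_{\mathbf x})^4$. By (6), the normalized errors in (a) and (b) therefore differ by $O(N^{2j+2}p/(\rho N^d))$. This proves (b).

Analyticity of $f_1$ and $f_3$ is clear. For $f_2$, let $c\ne2$, so that $\tau_+<1$. For $\tau\le\tau_+$, the right side of (3) is concave in $q$ and positive at $q=0$. Its slope at the fixed point is thus below one. The implicit function theorem and compactness show that the continuous part of $\omega_c$ contributes an analytic function.

If $c>2$, the atom contributes $\frac{c-2}c\gamma(1-q^2)$, where $q=\phi(c\gamma q)$. Since $\phi'(0)=1+1/c$, we have $q=0$ exactly when $\gamma\le1/(c+1)$. Above this value, $q$ solves
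$$1=c\gamma\,\mathbb E\frac{\mathsf a^2}{1+c\gamma q\mathsf a}.$$
This solution is analytic and leaves zero with positive slope. Hence the second derivative of $f_2$ jumps at $\gamma_*$. This proves (c). ∎

## Appendix E: Derivation of Theorem 2

All errors below are in units of $\sigma^2$. Step 2 keeps $O(d^2N^2)=o(p)$ entries, each with mean squared error one.

The entries set to zero receive contributions only from the loop, single tiles of length at least four, and families of at least two tiles with total length at least three. By (2), their energy is $O(p/N+pd/N)=o(p)$.

By (7), each block in step 3 has the form $y=S+F+w$, where $w$ is white noise and $\mathbb E\|F\|^2=O(N^2)$. Given the border, $S$ is Gaussian with covariance $K=\beta\,\Sigma\otimes I\otimes\Sigma'$. Here $\Sigma$ and $\Sigma'$ are the normalized Gram matrices of $A_{i-1}$ and $B_{i+1}$ with row $0$ removed. The Wiener filter $K(I+K)^{-1}(S+w)$ has error
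$$\mathbb E\,\mathrm{Tr}\,K(I+K)^{-1}=(f_1(\gamma)+o(1))Nr^2 .$$

It remains to compare the two filters. Condition on the border and diagonalize $\Sigma'$. The first unfolding of $S+w$ then has $N'^2$ independent Gaussian columns with bounded covariances. Its normalized Gram matrix is within Frobenius distance $O_P(1)$ of $I+\beta\Sigma$. Adding $F$ changes that matrix by $O_P(1)$.

Clipping is a projection onto a convex set that contains $\Sigma$ with high probability. Thus $\|\hat\Sigma-\Sigma\|=O_P(1)$, and likewise for $\Sigma'$.

The tensor $z=(I+K)^{-1}(S+w)$ is conditionally Gaussian with covariance at most $I$, so its unfoldings have operator norm $O_P(N)$. By the resolvent identity, the output of step 4 differs from the Wiener estimate by at most
$$\|F\|+\|(\hat K-K)z\|=O_P(N)=o_P(N^{3/2}).$$
Both filters are contractions, which gives uniform integrability after normalization. Summing over the $d$ blocks proves the theorem. ∎

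## Appendix F: Derivation of Theorem 3

Write $Z_i=\mu r\,ee^T+G_i$ with $e=r^{-1/2}\mathbf 1$, and expand the trace over the set of cores that contribute $G_i$. Each proper subset factors over its maximal arcs into terms $e^TG_Je$.

As in (2), the energy multiplied by $s$ is of order $p\,r^{4-\sum_J(|J|+1)}$ for a proper subset, and $p\,r^{4-d}$ for the full set. Up to energy $O(p/r)$, two kinds of terms remain: single arcs of length three, and terms whose arcs all have length at most two.

Let $A_i$ and $B_i$ have rows $e^TG_i(x)$ and $(G_i(x)e)^T$. Reveal copies $\tilde A_i,\tilde B_i$ with added Gaussian noise of variance $r^{-10}$. These copies carry information $O(dNr\log r)=o(p)$, so conditioning on them preserves the profile.

Terms of the second kind have total energy $O(r^2p)$, apart from the constant term. They are multilinear in these rows, so substituting the copies determines them up to energy $o(p)$.

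After the mode reflections, the terms from different arcs of length three overlap in entries carrying a fraction $O(1/N)$ of their energy. By Lemma 1, we may replace them by the separate channels
$$\sqrt{\gamma_1}\,N^{-1}\tilde A_{i-1}G_i(x)\tilde B_{i+1}^T .$$

The entries of $\tilde A_i$ are i.i.d. with variance $1+r^{-10}$ and bounded fourth moment. Hence
$$\mathbb E\|\tilde A_i^T\tilde A_i/N-I\|^2=O(r^2/N+r^{-19})=o(r),$$
and likewise for $\tilde B_i$. The core $G_i$ is independent of $\tilde A_{i-1}$ and $\tilde B_{i+1}$. Replacing $\tilde A_{i-1}/\sqrt N$ and $\tilde B_{i+1}/\sqrt N$ by their isometric polar factors therefore costs energy $o(p)$.

These isometries are known from the copies. The channel is now a direct observation of all entries of $G$ at SNR $\gamma_1$. Removing the conditioning changes its information by $o(p)$. The profile is thus $\Psi(t)=\mathsf I(\zeta;\sqrt{t\gamma}\,\zeta+w)$, and $2\Psi'(1)=\gamma\,\mathrm{mmse}_\zeta(\gamma)$. ∎
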